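# What a Retailer's Optimism Is Worth: Exact Negative Stackelberg Regret in Newsvendor Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Newsvendor pricing game a supplier posts a wholesale price, and a retailer replies with a retail price and an order. The retailer learns a linear demand curve with the optimistic bandit algorithm OFUL. We ask how much his optimism is worth to the supplier. Her optimal Stackelberg regret over $T$ rounds turns out to be negative, and equals $-(c_*+o(1))\,\lambda\sqrt{\rho\beta}\,T^{3/4}$. Here $\beta\asymp\sqrt{\log T}$ is the retailer's confidence radius, $\lambda$ and $\rho$ are explicit functions of the one-shot equilibrium, and $c_*=0.9117\ldots$ is a constant that we give in closed form. A supplier who does not know the demand attains this value by a slow markdown. One who does know it cannot improve the order. In contrast, a supplier who maximizes her profit in each round, predicting the retailer's reply perfectly, has positive regret of exact order $(\beta T)^{2/3}$.

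## 1 Introduction

We study a supplier who sells through a retailer while both are learning how demand depends on price. Liu and Rong [LR24] introduced this *Newsvendor pricing game*. They let the retailer learn by optimism in the face of uncertainty, using the OFUL algorithm [APS11], and let the supplier anticipate his optimistic reply. They then sought a bound on how far the supplier falls short of her Stackelberg value.

Optimism, however, makes errors whose direction can be predicted. The retailer's confidence band for demand is narrowest at the average of his past prices, so his exploration bonus pulls him away from that average. Below the average he behaves as if demand were steeper than it is. He then takes too small a margin and orders more, which helps the supplier. Above the average he does the opposite. The wholesale price decides which side he is on. Each deviation also teaches him the slope, so the supplier uses up his optimism as she profits from it. This raises a question that appears to be new: *how much can the supplier extract from the retailer's optimism, and how quickly should she spend it?*

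For a single seller, the dispersion of past prices is known to govern how fast linear demand is learned [KZ14, dBZ14]. In supply chains, Cesa-Bianchi et al. [CCO+22] and Zhao, Zhu and Haskell [ZZH26] give regret guarantees for a supplier who faces a learning newsvendor. Lariviere and Porteus [LP95] study how the wholesale price affects Bayesian learning from censored sales. None of these works asks what a supplier can gain from the retailer's price experiments.

### 1.1 Key Contributions

1. We give a supplier algorithm that needs no knowledge of demand and earns $(c_*+o(1))\lambda\sqrt{\rho\beta}\,T^{3/4}$ more than the Stackelberg value (Theorem 1). The earlier guarantee stated for this game is a regret of $\mathcal O(\sqrt{T\log T})$ [LR24].
2. We prove that this gain is optimal, including its constant (Theorem 2 and Corollary 3.1). The proof characterizes the retail prices that the supplier can induce and solves the resulting control problem.
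3. We show that a myopic supplier earns $\Theta((\beta T)^{2/3})$ less than the Stackelberg value (Theorem 3). So the sign of her regret depends on whether she plans ahead.

## 2 Model Formulation

**Definitions:** The supplier is the leader (she) and the retailer is the follower (he). We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $z(r)=\Phi^{-1}(1-r)$, and $[x]_+=\max\{x,0\}$.

### 2.1 Rules of the Game

Each round $t=1,\dots,T$ has three steps.

1. The leader posts a wholesale price $a_t\in\mathcal A=[\underline a,\bar a]\subset(0,\infty)$.
2. The follower chooses a retail price $p_t\in[a_t+\mu,\bar p]$ and an order $b_t\ge0$, and pays the leader $a_tb_t$. Here $\mu>0$ is a minimum margin.
3. Both observe the demand $d_t=\Gamma_\theta(p_t)+\epsilon_t$, where $\Gamma_\theta(p)=\theta_0-\theta_1p$ and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables.

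The horizon $T$ and the noise level $\sigma>0$ are known. A leader policy is a possibly randomized rule that chooses $a_t$ from the past. Mean demand is affine on the whole price range. Truncating it at zero, as in [LR24], changes nothing when $\bar p\le H$, where $H=\theta_0/\theta_1$.

### 2.2 Literature Review on Playing against Learners

| Source | Follower | Leader's total reward minus her Stackelberg value |
|---|---|---|
| [BMSW18, DSS19] | Mean-based, finitely many actions | Can be $+\Omega(T)$ |
| [KYA26] | UCB1, does not see the leader's action | Can be positive, for a leader who knows the payoffs |
| [LC24] | Contextual no-swap-regret, finitely many actions | At most of the order of his swap regret |
| [LR24] | Optimistic, linear growth of information assumed | At least $-\mathcal O(\sqrt{T\log T})$ |
| Theorems 1, 2 | OFUL | $+(c_*+o(1))\lambda\sqrt{\rho\beta}\,T^{3/4}$ for the optimal leader |
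| Theorem 3 | OFUL | $-\Theta((\beta T)^{2/3})$ for the myopic leader |

The gains in the first two rows come from learners who rely on rewards earned under the leader's earlier actions. Attacks on linear bandits instead corrupt what the learner observes [GRM+20]. Our follower sees the current wholesale price, uses a correct model and receives clean data. His regret in the objective that he optimizes is $\mathcal O(\sqrt{T\log T})$ against every leader. The leader can gain much more than this because prices are continuous: a small pricing error has a second-order effect on his objective and a first-order effect on hers. Donahue et al. [DIJ+24] study how a follower's small errors can harm the leader in finite games.

Deng, Schneider and Sivan [DSS19] earlier reduced play against a learner to a control problem, for mean-based learners. Banerjee et al. [BGCG23] show that low regret on curved action sets forces the smallest eigenvalue of the expected design matrix to grow at least like $\sqrt T$. Fan, Tan and Wei [FTW25] find the asymptotics $\beta\sqrt{2T/(d+1)}$ for LinUCB on the unit ball. The factor $\sqrt{2/3}$ below agrees with their case $d=2$. In our setting it is a lower limit that a strategic opponent can choose to meet or exceed.

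### 2.3 Economic Theory and Assumptions

As in [LR24], a follower who believes that the parameter is $\theta$ maximizes the riskless profit $(p-a)\Gamma_\theta(p)$. He therefore charges $p^\circ(a)=(H+a)/2$, and he orders the critical fractile $[\Gamma_\theta(p)+\sigma z(a/p)]_+$. Define
$$g(a,p)=a\big(\Gamma_\theta(p)+\sigma z(a/p)\big),\qquad G(a)=g(a,p^\circ(a)).$$

**Lemma 2.1. The One-Shot Equilibrium:** *Let $\theta_0,\theta_1>0$. Then $G''\le-\theta_1$ on $(0,H)$, and $G$ has a unique maximizer $a^*$, with $G^*=G(a^*)>0$. Put $p^*=p^\circ(a^*)$ and*
$$\lambda=-\partial_pg(a^*,p^*),\qquad \rho=\frac{p^*-a^*}{2\theta_1}.$$
*If $\sigma\le\theta_0/3$, then $\lambda>0$.* (Proof in Appendix A.)

Thus $\lambda$ is the leader's gain per unit fall in the retail price. The number $\rho$ is the fall in that price per unit error in the follower's slope.

**Assumptions:** Let $\Theta$ be the open set of $\theta\in(0,\infty)^2$ such that

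1. $\bar a+2\mu<H<2\bar p-\bar a$, so that $p^\circ(a)$ is interior for every $a\in\mathcal A$;
2. $\underline a<a^*<\bar a$;
3. $\lambda>0$.

We fix a compact set $\Theta_0\subset\Theta$ containing $\theta$ and take $T$ large. The positive constants $c,C$, and all $\mathcal O$ and $o$ terms, depend only on $\Theta_0,\mathcal A,\mu,\bar p,\sigma$ and the constant $\kappa$ below. In particular they are uniform over $\theta\in\Theta_0$, rounds and leader policies.

**Stackelberg Regret:** The leader's regret is
$$R_A^T(\theta)=TG^*-\mathbb E_\theta\sum_{t=1}^Ta_tb_t .$$

## 3 Online Learning Algorithms

### 3.1 The Optimistic Follower

Let $\phi(p)=(1,-p)^\top$, $V_t=I+\sum_{s<t}\phi(p_s)\phi(p_s)^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}\phi(p_s)d_s$. The follower's confidence set is
$$\mathcal C^t=\{\vartheta:\|\vartheta-\hat\theta_t\|_{V_t}\le\beta\},\qquad \beta=\kappa\sqrt{\log T},\quad \kappa\ge3\sigma .$$
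The event $\mathcal E=\{\theta\in\mathcal C^t\text{ for all }t\le T\}$ has probability at least $1-T^{-2}$ (Appendix B.1). Define the regularized mean and dispersion of past prices by
$$m_t=\frac1t\sum_{s<t}p_s,\qquad J_t=1+m_t^2+\sum_{s<t}(p_s-m_t)^2 .$$
The optimistic demand curve is then
$$U_t(p)=\max_{\vartheta\in\mathcal C^t}\Gamma_\vartheta(p)=\Gamma_{\hat\theta_t}(p)+\beta w_t(p),\qquad w_t(p)^2=\frac1t+\frac{(p-m_t)^2}{J_t}.\tag{3.1}$$

A *response* to $a$ is a maximizer of $(p-a)U_t(p)$ over $[a+\mu,\bar p]$. The follower plays a response $p_t$ to $a_t$ and orders $b_t=[U_t(p_t)+\sigma z(a_t/p_t)]_+$. Ties are broken in the leader's favour. The leader knows this rule and can compute $U_t$ from the shared data.

This is OFUL applied to the riskless profit, which is how [LR24] describe their follower in words. Their pseudocode can also be read as maximizing the ratio $\vartheta_0/\vartheta_1$ over the confidence set. We do not study that variant.

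### 3.2 Measuring the Response under Optimism

For a price $p$ in round $t$, call $u=(m_t-p)\sqrt{t/J_t}$ its *discount*, and write $u_t$ for the discount of $p_t$. Then
$$m_{t+1}=m_t+\frac{p_t-m_t}{t+1},\qquad J_{t+1}=J_t\Big(1+\frac{u_t^2}{t+1}\Big).\tag{3.2}$$
We also put $t_0=\lceil\log^3T\rceil$ and
$$\delta_t=\frac{\beta}{\sqrt{J_t}},\qquad \Delta_t=\hat\theta_{t,1}-\theta_1,\qquad h(u)=\frac u{\sqrt{1+u^2}},\qquad A_t(p)=p+\frac{U_t(p)}{U_t'(p)} .$$
So $\delta_t$ is the confidence radius for the slope, $\Delta_t$ is the estimation error of the slope, and $A_t$ is the follower's optimistic marginal revenue.

**Lemma 3.1. Prices the Leader Can Induce:** *There is a constant $C_1$ such that the following hold on $\mathcal E$ for $t_0\le t\le T$.*

*(i) $J_t\ge c\beta\sqrt t$.*

*(ii) Every response $p$ to $a\in\mathcal A$ is interior and satisfies $a=A_t(p)$, $|p-p^\circ(a)|\le C\delta_t$ and*
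$$2\theta_1J_tw_t(p)\ge(1-C_1\delta_t)\,\beta(p-a).$$

*(iii) Conversely, let $p\in[0,\bar p]$ and $a=A_t(p)\in\mathcal A$. If $2\theta_1J_tw_t(p)\ge(1+C_1\delta_t)\beta(p-a)$, then $p$ is the only response to $a$.* (Proof in Appendix B.2.)

When $J_t$ is small, there is thus a gap around $m_t$ that the follower refuses to enter. Outside this gap the leader can choose his price. Parts (i) and (ii) also bound his expected regret in riskless profit, $\mathbb E\sum_t\theta_1(p_t-p^\circ(a_t))^2$, by $\mathcal O(\beta\sqrt T)$.

**Lemma 3.2. The Leader's Reward:** *On $\mathcal E$, let $t\ge t_0$ and let $p$ be a response to $a$ with discount $u$. The leader's reward is the positive part of*
$$\tilde g_t(a,p):=a\big(U_t(p)+\sigma z(a/p)\big)=G(a)+\lambda\rho\big(\delta_th(u)+\Delta_t\big)+\mathcal O\big(|a-a^*|\delta_t+\beta w_t(p)\big).$$
(Proof in Appendix B.3.)

### 3.3 A Markdown Algorithm for the Leader

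Rescale by $\tau=t/T$ and $\delta_t=\sqrt{\beta/\rho}\,T^{-1/4}q(\tau)$. The two lemmas and (3.2) suggest the control problem
$$\text{maximize }\int_0^1q\,h(u)\,d\tau\quad\text{subject to}\quad \tau q'=-\tfrac12u^2q,\qquad 1+u^2\ge\tau q^4 .\tag{3.3}$$
We use (3.3) only as a guide, and all proofs are carried out in discrete time. Define
$$\tau_*=\Big(\frac38\Big)^{1/4}\exp\Big(-\frac12\sqrt{\frac53}\arctan\sqrt{\frac53}\Big)=0.4344\ldots,\qquad c_*=\frac{8}{3\sqrt3}\Big(\frac32\Big)^{1/4}\tau_*^{3/4}=0.9117\ldots$$
Let $y(\tau)=1/3$ on $[0,\tau_*]$. On $[\tau_*,1]$ define $y(\tau)\in[1/3,1]$ by
$$\log\frac1\tau=\int_{y(\tau)}^1\frac{(1-x)(1+3x)}{x(2-3x+3x^2)}\,dx .\tag{3.4}$$
Put $u_*=\sqrt{y/(1-y)}$, with $u_*(1)=\infty$. Let $q_*$ be the solution of $\tau q_*'=-u_*^2q_*/2$ that equals $(3/(2\tau))^{1/4}$ on $(0,\tau_*]$.

**Lemma 3.3. The Optimal Schedule:** *The function $u_*^2$ is nondecreasing and integrable, and $\int_0^1q_*h(u_*)\,d\tau=c_*$. There are continuous functions $\psi,\ell\ge0$ on $[0,1]$ such that $F(\tau)=\tau\ell(\tau)$ is Lipschitz, $F(1)=0$, and*
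$$h(u)\le\psi(\tau)+\tfrac12\ell(\tau)u^2\ \text{ for all }u,\tau,\qquad \psi+F'=\tfrac2{\sqrt3}\,\mathbf 1\{\tau<\tau_*\}\ \text{ a.e.}\tag{3.5}$$
(Proof in Appendix C.1.)

> **Algorithm 1 (Steered Markdown).** Let $n_1=\lceil T^{1/3}\rceil$, $n_2=\lceil T^{1/2}\rceil$ and $n_3=\lceil\tau_*T\rceil$.
>
> 1. For $t<n_1$, post $\underline a$ and $\bar a$ alternately. Then set $\tilde\theta=\hat\theta_{n_1}$ and $K=(1+1/\log T)\,\beta\,\rho(\tilde\theta)$.
> 2. For $n_1\le t<n_2$, post $a^*(\tilde\theta)$.
> 3. For $t\ge n_2$, post $a_t=A_t\big(m_t-u_t\sqrt{J_t/t}\big)$, where the target discount is
> $$u_t=\begin{cases}\sqrt{[K^2t/J_t^2-1]_+}, & t<n_3,\\ \min\{u_*(t/T),\log T\}, & t\ge n_3.\end{cases}$$
>
> If a prescribed price is undefined or lies outside $\mathcal A$, post $\underline a$.

Until $\tau_*T$ the leader lets the follower explore as little as he is willing to, and always downwards. After that she deepens the discount and spends what remains of his uncertainty.

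### 3.4 The Optimal Stackelberg Regret

Write $L_T(\theta)=\lambda\sqrt{\rho\beta}\;T^{3/4}$, which is of order $T^{3/4}(\log T)^{1/4}$.

**Theorem 1. Regret of the Steered Markdown:** *Algorithm 1 has $R_A^T(\theta)=-(c_*+o(1))L_T(\theta)$, uniformly on $\Theta_0$.* (Proof in Appendix C.2.)

**Sketch of Proof:** The first two steps bring $m_t$ close to $p^*$ while revealing little about the slope. Lemma 3.1(iii) then shows that the follower accepts every target price, so $\delta_t$ follows $q_*$. The prices stay close enough to equilibrium for the loss in $G$ to be of lower order. The terms $\Delta_t$ are smaller than the main term by a factor of order $\beta$.

**Theorem 2. No Leader Gains More:**

*(a) Every leader policy, even one that depends on $\theta$, satisfies*
$$R_A^T(\theta)\ge-\big(c_*+2.1\,\sigma/\kappa+o(1)\big)L_T(\theta).$$

*(b) Every leader policy that does not depend on $\theta$ satisfies*
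$$\int_{\Theta_0}\Big[-\frac{R_A^T(\theta)}{L_T(\theta)}-c_*\Big]_+d\theta=o(1).$$
(Proof in Appendix C.3.)

**Sketch of Proof:** A leader who strays far from $a^*$ loses more than she can gain. For any other leader, Lemma 3.1(ii) forces $J_t\ge(1-o(1))\rho\beta\sqrt{2t/3}$. We then apply (3.5) along each sample path and sum by parts. What remains is the estimation error, which is negligible on average over $\theta$.

Theorems 1 and 2(b) together give the exact minimax value.

**Corollary 3.1.** *If $\Theta_0$ has positive Lebesgue measure, then*
$$\lim_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\theta\in\Theta_0}\frac{R_A^T(\theta)}{L_T(\theta)}=-c_* ,$$
*where the infimum is over policies that do not depend on $\theta$.*

**The Role of Optimism:** Not every learning follower offers such a gain. Suppose $\theta$ has a prior on $\Theta_0$, and the follower acts as in Section 2.3 on a posterior sample $\vartheta_t$. Then $a_tb_t\le G^*(\vartheta_t)$. As observed in [RV14], $\vartheta_t$ has the same law as $\theta$. Hence every leader who does not know $\theta$ has nonnegative Bayesian regret against this follower.

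### 3.5 The Myopic Leader

The *myopic leader* chooses $a_t$ to maximize her reward $a_tb_t$ in the current round. A maximizer exists because the set of pairs $(a,p)$ with $p$ a response to $a$ is compact. This is the principle behind the leader of [LR24], with the follower's reply predicted exactly. It is also the clairvoyant benchmark of [ZZH26], so her dynamic regret in their sense is zero.

**Theorem 3. The Cost of Myopia:** *The myopic leader has*
$$c(\beta T)^{2/3}\le R_A^T(\theta)\le C(\beta T)^{2/3}.$$
*On $\mathcal E$, the smallest eigenvalue of $V_T$ is also of exact order $(\beta T)^{2/3}$.* (Proof in Appendix C.4.)

**Sketch of Proof:** A small price cut always looks attractive to her, but it lowers the average $m_t$ against which later discounts are measured. Her first-order condition and Hölder's inequality show that this average drifts well below $p^*$. As a result, and up to lower-order terms, her bonus in each round is at most $92\%$ of her loss from leaving $a^*$.

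The mechanism resembles the underpricing of a myopic seller whose customers have a reference price [PW07]. Here the reference price is created by the confidence set. The $\mathcal O(\sqrt{T\log T})$ bound of [LR24] rests on their Lemma 3.1, whose proof assumes that the smallest eigenvalue of $V_t$ grows linearly. Theorem 3 shows that neither this assumption nor that bound holds for the myopic leader in the present model.

## 4 Numerical Values

We report no simulations. The following values of the optimal schedule come from (3.4).

| Fraction $\tau$ of the horizon | $\le0.434$ | $0.657$ | $0.851$ | $0.951$ |
|---|---|---|---|---|
| Discount $u_*(\tau)$, in standard deviations of past prices | $1/\sqrt2$ | $1$ | $\sqrt2$ | $2$ |

As $\sigma\to0$ we have $a^*\to H/2$, $\lambda\to\theta_0/2$, $\rho\to\theta_0/(8\theta_1^2)$ and $G^*\to\theta_0^2/(8\theta_1)$. For small noise, the leading term of the leader's relative gain is therefore about $0.91\sqrt{2\beta/\theta_0}\;T^{-1/4}$. We have not optimized the lower-order terms, which may matter at moderate horizons.

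## 5 Conclusion

An optimistic retailer's uncertainty about the slope of demand is an exhaustible resource for his supplier. If she spends it on the best schedule, it is worth $(c_*+o(1))\lambda\sqrt{\rho\beta}\,T^{3/4}$ to her. If she spends it greedily, she earns less than she would against a fully informed retailer.

Two constants remain undetermined: that of the myopic leader, and that of a leader who knows $\theta$. The latter lies between $c_*$ and $c_*+2.1\sigma/\kappa$. We expect it to exceed $c_*$, because such a leader sees the past noise and could use it to bias least squares, as in the adaptive designs of [LW82]. It would also be natural to treat several products, where the supplier could divert exploration from one product to another.

## Appendix A. Economic Theory

**Proof of Lemma 2.1.** Let $r=a/p^\circ(a)=2a/(H+a)$ and $z=z(r)$. Since $a\,dr/da=r(1-r/2)$ and $dr/dz=-\varphi(z)$,
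$$G'(a)=\theta_1\Big(\frac H2-a\Big)+\sigma\Big(z-\frac{r(1-r/2)}{\varphi(z)}\Big).$$
The derivative of the last bracket with respect to $z$ is $(1-r/2)(2-zr/\varphi(z))$. This is positive by Mills' inequality $zr<\varphi(z)$. As $z$ decreases in $a$, we get $G''\le-\theta_1$. Moreover $G(0+)=0$, $G>0$ near $0$, and $G\to-\infty$ as $a\to H$. So the maximizer exists, is unique and has positive value. By the implicit function theorem it is smooth in $\theta$.

At $a^*$ we have $p^*=H/(2-r)$, and hence
$$\lambda=\frac{a^*}H\Big(\theta_0-\frac{\sigma r(2-r)}{\varphi(z)}\Big).$$
If $z\le0$, then $G'(a^*)=0$ gives $\sigma r(2-r)/\varphi(z)=\theta_0-2\theta_1a^*+2\sigma z<\theta_0$. If $z>0$, then $r/\varphi(z)\le\sqrt{\pi/2}$, so the same quantity is at most $\sqrt{2\pi}\,\sigma<3\sigma\le\theta_0$. In both cases $\lambda>0$. ∎

## Appendix B. Online Learning Theory

### B.1 Preliminaries

Throughout the appendices we write
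$$D_t=\det V_t,\quad w_t=w_t(p_t),\quad \nu_t=\|\hat\theta_t-\theta\|_{V_t},\quad \zeta_t=\sqrt\beta\,t^{-1/4},\quad\Lambda=\lambda\rho .$$
Direct computation gives $D_t=tJ_t$ and
$$V_t^{-1}=\begin{pmatrix}1/t&0\\0&0\end{pmatrix}+\frac1{J_t}\begin{pmatrix}m_t^2&m_t\\m_t&1\end{pmatrix}.\tag{B.1}$$
This yields (3.1). From (3.2) and $w_t^2=(1+u_t^2)/t$ we obtain
$$D_{t+1}=D_t(1+w_t^2),\qquad D_{t+1}^2-D_t^2=(2+w_t^2)\,t^2(J_tw_t)^2 .\tag{B.2}$$
Since $m_t$ minimizes $x\mapsto x^2+\sum_{s<t}(p_s-x)^2$,
$$1\le J_t\le C+\sum_{s<t}(p_s-p^*)^2\le Ct.\tag{B.3}$$
Hence $w_t(p)^2\le C/J_t\le C$ on $[0,\bar p]$. Telescoping $\log D_t$ in (B.2) and applying Cauchy–Schwarz give
$$\sum_{t\le T}w_t^2\le C\log T,\qquad \sum_{t\le T}\beta w_t\le C\sqrt T\log T.\tag{B.4}$$

We use one external result, [APS11, Theorem 2]. For any nonanticipating choice of prices and any $\alpha\in(0,1)$, with probability at least $1-\alpha$,
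$$\nu_t\le\sigma\sqrt{\log D_t+2\log(1/\alpha)}+\|\theta\|_2\quad\text{for all }t .$$
We have $D_t\le CT^2$ and $\kappa\ge3\sigma$, so the choice $\alpha=T^{-2}$ shows that $\mathbb P(\mathcal E^c)\le T^{-2}$. Integrating the tail bound gives
$$\mathbb E\nu_t^2\le(2+o(1))\sigma^2\log T.\tag{B.5}$$
Always $0\le a_tb_t\le C(\beta+\nu_t)$. By Cauchy–Schwarz, $\mathcal E^c$ therefore contributes $\mathcal O(\beta)$ to the regret. On $\mathcal E$, any $n$ rounds contribute $\mathcal O(n\beta)$. We use these two facts without further comment.

Let $e_t=U_t-\Gamma_\theta$. At a price $p\in[0,\bar p]$ with discount $u$,
$$e_t'(p)=-\Delta_t-\delta_th(u),\qquad e_t''(p)=\frac{\beta}{D_tw_t(p)^3},\qquad|\Delta_t|\le\frac{\nu_t}{\sqrt{J_t}}.\tag{B.6}$$
Consequently, on $\mathcal E$,
$$0\le e_t(p)\le2\beta w_t(p)\le C\delta_t,\qquad|\Delta_t|\le\delta_t,\qquad|e_t'(p)|\le2\delta_t,\qquad\|\hat\theta_t-\theta\|_2\le C\delta_t.\tag{B.7}$$

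### B.2 Proof of Lemma 3.1

The follower maximizes
$$f(p)=(p-a)U_t(p)=\text{const}-\theta_1(p-p^\circ(a))^2+(p-a)e_t(p).\tag{B.8}$$
Choose $c_0>0$ so that each $p^\circ(a)$ is at distance at least $4c_0$ from the ends of $[a+\mu,\bar p]$.

**Reflection:** Suppose $p$ is an interior maximizer and its mirror image $2m_t-p$ is feasible. We claim that
$$2\hat\theta_{t,1}J_tw_t(p)\ge\beta(p-a).\tag{B.9}$$
Write $x=p-m_t$ and $w=w_t(p)$. Because $w_t(\cdot)$ is symmetric about $m_t$,
$$0\le f(m_t+x)-f(m_t-x)=2x\big(\Gamma_{\hat\theta_t}(m_t)+\beta w-(m_t-a)\hat\theta_{t,1}\big)=2x^2\Big(2\hat\theta_{t,1}-\frac{\beta(p-a)}{J_tw}\Big).$$
The last equality is the condition $f'(p)=0$. This proves (B.9) when $x\neq0$. When $x=0$, (B.9) is the condition $f''(p)\le0$.

**Part (i):** Compare $p_t$ with $p^\circ(a_t)$ in (B.8). By (B.7), $(p_t-p^\circ(a_t))^2\le C\beta w_t$. So in every round one of the following holds.

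- $|p_t-p^\circ(a_t)|>c_0$. Then $w_t\ge c/\beta$.
- $|p_t-m_t|>c_0$. Then $w_t\ge c_0/\sqrt{J_t}$.
- Both distances are at most $c_0$. Then (B.9) applies and gives $2(\theta_1+\delta_t)J_tw_t\ge\beta\mu$. Hence $w_t\ge c\min\{\beta/J_t,1/\sqrt{J_t}\}$.

Since $1/\sqrt{J_t}$ is the geometric mean of $1/\beta$ and $\beta/J_t$, we always have $w_t\ge c\min\{1/\beta,\beta/J_t\}$. By (B.4), at most $C\log^2T$ rounds have $w_t\ge c/\beta$. In every other round $J_tw_t\ge c\beta$. Summing (B.2) now gives $D_t^2\ge c\beta^2t^3$ for $t\ge t_0$, which is (i). In particular,
$$\delta_t\le C\zeta_t=o(1)\qquad(t\ge t_0).\tag{B.10}$$

**Part (ii):** The last term of (B.8) is $C\delta_t$-Lipschitz. So every response has $|p-p^\circ(a)|\le C\delta_t$ and is interior. As $U_t'=-\theta_1+\mathcal O(\delta_t)<0$, the condition $f'(p)=0$ reads $a=A_t(p)$.

If $|p-m_t|\le c_0$, then (B.9) holds by reflection. Otherwise $J_tw_t(p)\ge c_0\beta/\delta_t$, and (B.9) follows from (B.10). It remains to use $|\Delta_t|\le\delta_t$.

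**Part (iii):** By (B.7),
$$A_t(p)=2p-H+\mathcal O(\delta_t).\tag{B.11}$$
Thus $p=p^\circ(a)+\mathcal O(\delta_t)$ is feasible, and by (ii) any response $p+v$ has $|v|\le C\delta_t$. Concavity of the square root gives
$$U_t(p+v)\le U_t(p)+U_t'(p)v+\frac{\beta v^2}{2J_tw_t(p)} .$$
Multiply by $p+v-a>0$ and use $f'(p)=0$:
$$f(p+v)\le f(p)+v^2\Big(U_t'(p)+\frac{\beta(p-a+v)}{2J_tw_t(p)}\Big).$$
The bracket is at most $-\theta_1+2\delta_t+\theta_1(1+C\delta_t)/(1+C_1\delta_t)$. This is negative if $C_1$ is large enough. Hence $v=0$. ∎

### B.3 Proof of Lemma 3.2

The first-order condition for (B.8) is $2\theta_1(p-p^\circ(a))=e_t(p)+(p-a)e_t'(p)$. By Lemma 3.1(ii) and the smoothness of $g$ on the feasible set,
$$\frac{p-a}{2\theta_1}=\rho+\mathcal O(|a-a^*|+\delta_t),\qquad g(a,p)=G(a)-\big(\lambda+\mathcal O(|a-a^*|+\delta_t)\big)(p-p^\circ(a)).$$
Substitute these into $\tilde g_t=g+ae_t$ and use (B.6) and (B.7). This gives the stated expansion with an additional error $\mathcal O(\delta_t^2)$. That error is absorbed, because $\delta_t^2\le C\beta/\sqrt t\le C\beta w_t(p)$ by (B.10). ∎

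### B.4 The Estimation Error of the Slope

The bound $|\Delta_t|\le\delta_t$ is too weak for our purposes, since $\delta_t$ is the size of the main term. It improves when $J_t$ has a polynomial envelope.

**Lemma B.1.** *Let $N\ge1$, $B\ge0$ and $\gamma\in[1/2,1]$ be deterministic. Suppose that on $\mathcal E$ we have $J_t\le N+Bt^\gamma$ for all $t\le T$. Then*
$$\mathbb E\big[J_t|\Delta_t|\mathbf 1_{\mathcal E}\big]\le C\big(\sqrt N\log T+\sqrt{Bt^\gamma}\big).$$

*Proof.* We have $\hat\theta_t-\theta=V_t^{-1}(\sum_{s<t}\phi(p_s)\epsilon_s-\theta)$. By (B.1),
$$J_t\Delta_t=-M_t-m_t\theta_0-\theta_1,\qquad M_t=\sum_{s<t}(p_s-m_t)\epsilon_s.$$
Put $x_s=\frac s{s+1}(p_s-m_s)$ and $\bar\epsilon_s=\frac1s\sum_{j<s}\epsilon_j$. Then (3.2) gives
$$M_t=\sum_{s<t}x_s\epsilon_s-\sum_{s<t}x_s\bar\epsilon_s,\qquad\sum_{s<t}x_s^2\le J_t .$$
The first sum is a martingale. Its second moment is at most $\sigma^2\mathbb EJ_t\le C(N+Bt^\gamma)$.

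Split the second sum into the blocks $2^j\le s<\min\{2^{j+1},t\}$. On each block $\mathbb E\sum\bar\epsilon_s^2\le\sigma^2\sum1/s\le\sigma^2$. By Cauchy–Schwarz, the block's expected absolute contribution on $\mathcal E$ is at most $\sigma(N+B2^{(j+1)\gamma})^{1/2}$. Summing over $j\le\log_2t$ proves the claim. ∎

## Appendix C. Regret Bounds

### C.1 Proof of Lemma 3.3

Let $Q(x)=2-3x+3x^2$. The integrand in (3.4) is positive on $(0,1)$ and has the antiderivative
$$\tfrac12\log x-\tfrac34\log Q(x)+\tfrac{\sqrt{15}}6\arctan\tfrac{6x-3}{\sqrt{15}} .$$
Since $\arctan\frac3{\sqrt{15}}+\arctan\frac1{\sqrt{15}}=\arctan\sqrt{5/3}$, its integral over $[1/3,1]$ is $\log(1/\tau_*)$. So $y$ is well defined, continuous and nondecreasing, with $y(1)=1$. Moreover
$$\int_{\tau_*}^1u_*^2\,\frac{d\tau}\tau=\int_{1/3}^1\frac{1+3x}{Q(x)}\,dx<\infty .$$

Define $\ell=(1-y)^2/\sqrt y$ and $\psi=\sqrt y\,(1+y)/2$. The function $v\mapsto\sqrt{v/(1+v)}$ is concave on $[0,\infty)$, and its tangent at $v=u_*^2$ is $\psi+\ell v/2$. This proves the inequality in (3.5) for $\tau<1$, with equality at $u=u_*(\tau)$. For $\tau=1$ the inequality is just $h\le1$.

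Next, $\psi+\ell=Q(y)/(2\sqrt y)$. On $(0,\tau_*)$ this equals $2/\sqrt3$, and $F'=\ell$ there. On $(\tau_*,1)$,
$$\tau\ell'=-\frac{(1-y)(1+3y)}{2y^{3/2}}\cdot\frac{yQ(y)}{(1-y)(1+3y)}=-\frac{Q(y)}{2\sqrt y},$$
so $\psi+F'=0$. This completes (3.5) and shows that $F$ is Lipschitz. Finally, integration by parts gives
$$\int_0^1q_*h(u_*)=\int_0^1(q_*\psi-Fq_*')=\int_0^1q_*(\psi+F')=\frac2{\sqrt3}\int_0^{\tau_*}\Big(\frac3{2\tau}\Big)^{1/4}d\tau=c_*.\qquad∎$$

### C.2 Proof of Theorem 1

We work on $\mathcal E$ and put $\xi=\beta T^{-1/6}$.

**The First Two Steps:** For $t_0\le t<n_1$, Lemma 3.1 shows that consecutive retail prices differ by $(\bar a-\underline a)/2+o(1)$. Hence $J_{n_1}\ge cn_1$, and $\delta_t\le C\xi$ for all $t\ge n_1$. By (B.7), $\tilde\theta=\theta+\mathcal O(\xi)$ lies in $\Theta$, and
$$K=(1+1/\log T)(1+\mathcal O(\xi))\rho\beta.\tag{C.1}$$
During step 2 we have $p_t=p^*+\mathcal O(\xi)$. Together with (B.3), this gives
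$$m_{n_2}=p^*+\mathcal O(\xi),\qquad cT^{1/3}\le J_{n_2}\le CT^{1/3}.$$

**The Planned Path:** We first analyse the sequence generated by (3.2) when every target price of step 3 is played. We then check that it is the actual sequence.

Let $t_1=\lceil J_{n_2}^2/K^2\rceil$. This is of order $T^{2/3}/\beta^2$, so it lies between $n_2$ and $n_3$. For $n_2\le t<t_1$ we have $u_t=0$. In these rounds $m_t$ and $J_t$ are constant, and $J_tw_t\ge K$.

For $t_1\le t\le n_3$ we claim that
$$J_t^2\le K^2t,\qquad D_t^2\ge\tfrac23K^2(t-1)^3 .$$
Both inequalities hold at $t_1$. Suppose they hold at some $t<n_3$. Then $1+u_t^2=K^2t^3/D_t^2\le2$ and $J_tw_t=K$. The second inequality passes to $t+1$ by (B.2). The first does too, because
$$J_{t+1}^2=J_t^2\Big(1+\frac{u_t^2}{t+1}\Big)^2\le J_t^2(1+u_t^2)=K^2t.$$
Summing (B.2) with $w_t^2\le2/t$ now gives $D_t^2=\frac23K^2t^3(1+\mathcal O(1/t+t_1^3/t^3))$. Therefore
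$$J_t^2=\tfrac23K^2t\,\big(1+\mathcal O(T^{-1/4})\big)\qquad(T^{3/4}\le t\le n_3),\tag{C.2}$$
and $u_t^2=\frac12+o(1)$ for $T^{3/4}\le t<n_3$.

For $t\ge n_3$ we have $u_t^2\ge1/2$, so $J_t^2/(t+1)$ is nondecreasing by (3.2). With (C.2), this gives $(J_tw_t)^2\ge\frac32J_t^2/t\ge K^2(1-\mathcal O(T^{-1/4}))$. Thus in all three ranges,
$$J_tw_t\ge K\big(1-\mathcal O(T^{-1/4})\big)\qquad(t\ge n_2).\tag{C.3}$$
Since $u_*^2$ is monotone and integrable and $u_t\le\log T$, we also have, uniformly in $t\ge n_3$,
$$\log\frac{J_t}{J_{n_3}}=\sum_{s=n_3}^{t-1}\log\Big(1+\frac{u_s^2}{s+1}\Big)=\int_{\tau_*}^{t/T}u_*^2\,\frac{d\tau}\tau+o(1).$$
Combining this with (C.1) and (C.2) yields
$$\delta_th(u_t)=(1+o(1))\sqrt{\beta/\rho}\;T^{-1/4}\,q_*(t/T)\,h(u_*(t/T))\qquad(t\ge T^{3/4}).\tag{C.4}$$
It also shows that $J_t\le C\beta\sqrt t$ for all $t\ge t_1$.

**The Plan Is Followed:** For $t\ge t_1$ we have $|p_t-m_t|=u_t\sqrt{J_t/t}\le Cu_t\zeta_t$. Each of these deviations is at most $C(\zeta_{t_1}+\zeta_T\log T)\le C\xi$. The same bound holds for the total drift $\sum_{t\ge n_2}|p_t-m_t|/(t+1)$ of the mean. So every target is $p^*+\mathcal O(\xi)$.

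Suppose the plan has been followed before round $t$. By (B.11), the prescribed wholesale price is $a_t=a^*+\mathcal O(\xi)$, which lies in $\mathcal A$. By (C.1) and (C.3), the target satisfies
$$2\theta_1J_tw_t\ge(1+1/\log T)(1-\mathcal O(\xi))\,\beta(p_t-a_t).$$
As $\delta_t\le C\xi=o(1/\log T)$, Lemma 3.1(iii) shows that the follower plays the target. By induction he does so in every round $t\ge n_2$.

**The Reward:** For $t\ge n_2$, Lemma 3.2 gives
$$a_tb_t-G^*=\Lambda\delta_th(u_t)+\Lambda\Delta_t+\mathcal O(\xi^2+\beta w_t).$$
By (B.4), the error terms and the first $n_2$ rounds contribute $\mathcal O(T^{2/3}\log T)$ in total. The rounds before $T^{3/4}$ are negligible in the first term, by (B.10). So by (C.4) and Lemma 3.3, the first term sums to
$$(c_*+o(1))\Lambda\sqrt{\beta/\rho}\,T^{3/4}=(c_*+o(1))L_T .$$
Finally, apply Lemma B.1 with $N=CT^{1/3}$, $B=C\beta$ and $\gamma=1/2$. Together with Lemma 3.1(i), it gives
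$$\sum_{t\ge n_2}\mathbb E\big[|\Delta_t|\mathbf 1_{\mathcal E}\big]\le C\sum_{t\le T}\frac{T^{1/6}\log T+\sqrt\beta\,t^{1/4}}{\beta\sqrt t}=\mathcal O\big(T^{3/4}/\sqrt\beta\big)=o(L_T).\qquad∎$$

### C.3 Proof of Theorem 2

We work on $\mathcal E$. Lemmas 2.1 and 3.2 give, for $t\ge t_0$,
$$a_tb_t-G^*\le-c(a_t-a^*)^2+\Lambda\delta_th(u_t)+\Lambda|\Delta_t|+C\beta w_t.\tag{C.5}$$
Here the term $|a_t-a^*|\delta_t$ has been absorbed using Young's inequality and $\delta_t^2\le C\beta w_t$. If the order is truncated at zero, the left side is $-G^*$, and (C.5) still holds for small enough $c$.

Let $W=\sum_{t\ge t_0}(a_t-a^*)^2$. The last three terms of (C.5) sum to $\mathcal O(\sqrt\beta\,T^{3/4})$. So if $W>T^{4/5}$, the leader's total gain $\sum_t(a_tb_t-G^*)$ is negative. Assume from now on that $W\le T^{4/5}$. Then $\sum_{t\ge t_0}|a_t-a^*|\le T^{9/10}$.

**Forced Exploration:** By Lemma 3.1(ii), for $s\ge t_0$,
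$$(J_sw_s)^2\ge\beta^2\big(\rho^2-C|a_s-a^*|-C\zeta_s\big).$$
Let $t'=\lceil T^{19/20}\rceil$. Summing (B.2) gives $D_t^2\ge(\frac23-o(1))\rho^2\beta^2t^3$ for $t\ge t'$. Equivalently,
$$\delta_t\le(1+o(1))\,\bar\delta_t,\qquad\bar\delta_t=\sqrt{\beta/\rho}\,\Big(\frac3{2t}\Big)^{1/4}\qquad(t\ge t').\tag{C.6}$$
The rounds before $t'$ contribute at most $o(L_T)$ to the gain, by (C.5) and (B.10).

**Summation by Parts:** For $t\ge t'$ we have $u_t^2/t\le C/J_t=o(1)$. So (3.2) gives $\frac12\delta_tu_t^2=(1+o(1))\,t(\delta_t-\delta_{t+1})$. Apply the inequality in (3.5) at $\tau=t/T$. Both terms on its right side are nonnegative, and $F(1)=0$, so
$$\begin{aligned}\sum_{t=t'}^T\delta_th(u_t)&\le(1+o(1))\sum_{t=t'}^T\Big[\delta_t\psi\big(\tfrac tT\big)+TF\big(\tfrac tT\big)(\delta_t-\delta_{t+1})\Big]\\&=(1+o(1))\Big(\mathcal O(t'\delta_{t'})+\sum_{t=t'}^T\delta_t\Big[\psi\big(\tfrac tT\big)+TF\big(\tfrac tT\big)-TF\big(\tfrac{t-1}T\big)\Big]\Big).\end{aligned}$$
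By (3.5) and the uniform continuity of $\psi$, the last square bracket is at most $\frac2{\sqrt3}\mathbf 1\{t\le\tau_*T+1\}+o(1)$. Using (C.6), we conclude that
$$\Lambda\sum_{t=t'}^T\delta_th(u_t)\le(c_*+o(1))L_T .$$

**The Estimation Error:** By (B.6), $|\Delta_t|\le\delta_t\nu_t/\beta$. We combine the two cases for $W$ and take expectations:
$$-R_A^T(\theta)\le(c_*+o(1))L_T+(1+o(1))\,\Lambda\sum_{t\le T}\bar\delta_t\,\frac{\mathbb E_\theta\nu_t}\beta .\tag{C.7}$$
Here $\Lambda\sum_t\bar\delta_t\le\frac43(\frac32)^{1/4}L_T$. Part (a) now follows from (B.5), because $\frac43(\frac32)^{1/4}\sqrt2<2.1$.

For part (b), both players' rules depend only on the observed data, so the process is defined for every $\theta\in\mathbb R^2$. Give $\theta$ the prior $\mathcal N(0,\sigma^2I)$. The posterior before round $t$ is then $\mathcal N(\hat\theta_t,\sigma^2V_t^{-1})$, so $\nu_t^2$ has mean $2\sigma^2$. The prior density is bounded below on $\Theta_0$. Hence $\int_{\Theta_0}\mathbb E_\theta\nu_t\,d\theta\le C$ for every $t$. Divide (C.7) by $L_T$, subtract $c_*$, take positive parts and integrate. The result is $o(1)+\mathcal O(1/\beta)=o(1)$. ∎

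### C.4 Proof of Theorem 3

We work on $\mathcal E$. Put
$$X_t=p^*-p_t,\qquad\omega=-4G''(a^*)>0,\qquad k=\Lambda\beta/\omega .$$
Let $t\ge t_0$. By Lemma 3.2, posting $a^*$ earns at least $G^*-C\delta_t>0$, while posting $a$ earns at most $[G(a)+C\delta_t]_+$. So the order is not truncated, and $(a_t-a^*)^2\le C\delta_t$. By Lemma 3.1(ii),
$$a_t-a^*=-2X_t+\mathcal O(\delta_t),\qquad X_t^2\le C\delta_t.\tag{C.8}$$
A Taylor expansion of $G$ in Lemma 3.2 then gives
$$G^*-a_tb_t=\tfrac\omega2X_t^2-\Lambda\delta_th(u_t)-\Lambda\Delta_t+\mathcal O\big(\zeta_t^{3/2}+\beta w_t\big).\tag{C.9}$$

**A One-Sided First-Order Condition:** The response can jump as $a$ varies, so we perturb in one direction only. Within $o(1)$ of $(a^*,p^*)$ we have $\partial_p\tilde g_t=-\lambda+o(1)<0$. Ties favour the leader, so $p_t$ is the lowest response to $a_t$.

Let $a'\uparrow a_t$, and let $p'$ be a response to $a'$. Adding the optimality inequalities of $p'$ and $p_t$ gives $(a_t-a')(U_t(p')-U_t(p_t))\ge0$. Since $U_t$ is strictly decreasing, $p'\le p_t$. The inequality is strict because $A_t(p')=a'\ne a_t$. Every limit point of $p'$ is a response to $a_t$, so $p'\to p_t$.

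The smooth function $\Psi(p)=\tilde g_t(A_t(p),p)$ satisfies $\Psi(p')\le\Psi(p_t)$, because the leader is myopic. Hence $\Psi'(p_t)\ge0$.

We have $A_t'=2-U_tU_t''/(U_t')^2$. At $(a_t,p_t)$,
$$\frac{U_t}{(U_t')^2}=\frac{p_t-a_t}{|U_t'|}=2\rho+o(1),\qquad\partial_a\tilde g_t=\frac\lambda2+o(1),$$
$$2\partial_a\tilde g_t+\partial_p\tilde g_t=2G'(a_t)+\mathcal O(\delta_t)=\omega X_t+\mathcal O(\delta_t).$$
With (B.6), the inequality $\Psi'(p_t)\ge0$ becomes $\omega X_t+C\delta_t\ge(\Lambda-o(1))\beta/(D_tw_t^3)$. So for a suitable constant $C_2$,
$$Y_t:=X_t+C_2\zeta_t\ge(1-o(1))\frac{k}{D_tw_t^3}>0.\tag{C.10}$$

**The Mean Price Drifts Down:** Let $S_t=\sum_{s=t_0}^{t-1}Y_s$. By (B.2) and $w_s=o(1)$, we have $D_{s+1}^{2/3}-D_s^{2/3}=(\frac23+o(1))D_s^{2/3}w_s^2$. So (C.10) says that
$$Y_s\big(D_{s+1}^{2/3}-D_s^{2/3}\big)^{3/2}\ge\big((2/3)^{3/2}-o(1)\big)k .$$
Raise this to the power $2/5$, sum over $t_0\le s<t$, and apply Hölder's inequality with exponents $5/2$ and $5/3$. The result is
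$$S_tD_t\ge\big((2/3)^{3/2}-o(1)\big)\,k\,(t-t_0)^{5/2}.$$
Since $(3/2)^{3/2}<1.84$, we obtain
$$k\,t^{3/2}\le1.84\,S_tJ_t\qquad(t\ge t_0^2).\tag{C.11}$$

**Growth of the Dispersion:** For $s\ge t_0^2$, (C.8) and (C.11) give $Y_s\le C\beta^{1/4}s^{-3/8}S_s^{1/4}+C\zeta_s$. As $S_s$ is increasing,
$$S_t\le Ct_0^2+C\beta^{1/4}t^{5/8}S_t^{1/4}+C\sqrt\beta\,t^{3/4}.$$
Hence $S_t\le C\beta^{1/3}t^{5/6}$ for $t\ge t_0^3$. Substituting this into (C.11) yields
$$J_t\ge c(\beta t)^{2/3},\qquad\delta_t\le C\beta^{2/3}t^{-1/3}\qquad(t\ge t_0^3).\tag{C.12}$$
In the other direction, (B.3), (C.8) and (C.12) give $J_t\le Ct_0^3+C(\beta t)^{2/3}$ for all $t$. The matrix $V_T$ has determinant $TJ_T$ and trace of order $T$. This proves the claim about its smallest eigenvalue.

Lemma B.1 now applies with $N=Ct_0^3$, $B=C\beta^{2/3}$ and $\gamma=2/3$. With (C.12), it gives
$$\sum_{t\ge t_0^3}\mathbb E\big[|\Delta_t|\mathbf 1_{\mathcal E}\big]=\mathcal O\big(\beta^{-1/3}T^{2/3}\big).$$
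The error terms of (C.9) sum to $\mathcal O(\beta^{3/4}T^{5/8})$. Therefore
$$R_A^T(\theta)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\ge t_0^3}\Big(\frac\omega2X_t^2-\Lambda\delta_th(u_t)\Big)\Big]+o\big((\beta T)^{2/3}\big).\tag{C.13}$$
Each summand is at most $C\delta_t$, so (C.12) gives the upper bound of the theorem.

**The Loss Exceeds the Bonus:** Let $t\ge t_0^3$ and $\bar Y=S_t/t>0$. We have
$$t(p^*-m_t)=p^*+\sum_{s<t}X_s=S_t+\mathcal O(t\zeta_t),$$
so $m_t-p_t\le X_t+C\zeta_t-\bar Y$. Now use $h(u)\le[u]_+$, then (C.11), and then the inequality $x[v-x]_+\le v^2/4$ for $x\ge0$:
$$\Lambda\delta_th(u_t)\le\omega\,\frac{k\sqrt t}{J_t}\,[m_t-p_t]_+\le1.84\,\omega\,\bar Y\,[X_t+C\zeta_t-\bar Y]_+\le0.46\,\omega\,(X_t+C\zeta_t)^2 .$$
By (C.8), the right side is $0.46\,\omega X_t^2+\mathcal O(\zeta_t^{3/2})$. So the sum in (C.13) is at least
$$0.04\,\omega\sum_{t\ge t_0^3}X_t^2-\mathcal O\big(\beta^{3/4}T^{5/8}\big).$$
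Finally, (B.3) and (C.12) give $\sum_{t\ge t_0^3}X_t^2\ge J_T-Ct_0^3\ge c(\beta T)^{2/3}$. This proves the lower bound. ∎
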